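# Ordinal Difference-in-Differences with Many Categories: When Is the Estimate Unique?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The difference-in-differences estimator for ordinal outcomes of Yamauchi (2020) starts by fitting a latent location-scale model by maximum likelihood. With four or more categories, both the scales and the cutoffs must be estimated, and the classical concavity theorems no longer apply. In this paper, I ask whether the reported causal effect can then depend on where the optimizer starts. I show that it cannot when the latent density is log-concave and all counts are positive. Once the locations are profiled out, the log-likelihood is concave in the log scales and the log gaps between cutoffs, and every solution of the likelihood equations is a global maximizer. For sparse tables under the usual links, I show that a unique estimate exists exactly when a directed graph read from the table is strongly connected. The Student *t* family behaves differently. The guarantee holds with one degree of freedom and fails for every other finite number of degrees of freedom. The results also cover the heteroskedastic ordered probit model with group-specific means and the binormal ROC model.

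## 1 Introduction

Survey outcomes are usually ordered but not numeric, which makes the usual parallel trends assumption hard to interpret. Building on Athey and Imbens (2006), Yamauchi (2020) proposes a difference-in-differences (DID) method that places the assumption on a latent variable instead. Each group and period has its own latent location and scale, and common cutoffs turn the latent variable into a response. The causal estimate is an explicit function of the fitted parameters. Gutknecht and Liu (2026) develop a related threshold model.

Yamauchi's application has three categories, and the fit then has a closed form. The method is also meant for five- and seven-point scales, where the fit must be computed numerically. If the likelihood had several local maxima, two analysts with the same data and assumptions could report different effects. Bootstrap replications could also jump between solutions.

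In this paper, I determine whether this happens for each latent distribution that Yamauchi names: the normal, the logistic and the *t*. For all log-concave densities, including the first two, I find a concave reformulation of the problem. A separate argument shows that the Cauchy likelihood has no spurious solutions either. Every other *t* distribution admits tables with a local maximum that is not global. I also identify exactly which patterns of empty categories allow a unique estimate. These are finite-sample results, and they do not require the model to be correct.

The closest earlier results are those of Pratt (1981) and Burridge (1981). For log-concave densities, their arguments give concavity when either the scales or the cutoffs are known. The model with both unknown is the rating model of Dorfman and Alf (1969), a case of the location-scale model of McCullagh (1980), and the heteroskedastic ordered probit of Reardon et al. (2017). Degenerate tables for this model are discussed by Metz (1989) and Lockwood, Castellano and Shear (2018). Sablica, Hornik and Rusch (2026) give general existence criteria that cover cumulative link models with linear predictors. To my knowledge, no global optimality theorem is available when both scales and cutoffs are estimated.

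The heavy-tailed results are connected to work on ungrouped samples. There, the *t* location-scale likelihood is unimodal for all degrees of freedom $\nu\ge1$, provided no value is repeated too often (Copas, 1975; Kent and Tyler, 1991). I show that only the case $\nu=1$ survives grouping.

Section 2 describes the estimator and the difficulty. Section 3 gives the guarantees, and Section 4 shows where they end. Section 5 concludes. Proofs are in Appendix A.

## 2 The Likelihood behind Ordinal DID

### 2.1 The estimator

The outcome takes values in $\{0,\dots,J-1\}$, with $J\ge3$. A *cell* $g=(d,t)$ consists of group $d$ in period $t$. The latent untreated outcome in cell $g$ is distributed as $\mu_g+\sigma_gU$, where $U$ has a known distribution function $F$, called the link. The response is $j$ when the latent outcome lies between $\kappa_j$ and $\kappa_{j+1}$, where
$$-\infty=\kappa_0<\kappa_1<\dots<\kappa_{J-1}<\kappa_J=\infty .$$

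The first stage fits the three untreated cells $00$, $01$ and $10$. Yamauchi's distributional parallel trends assumption gives
$$\mu_{11}=\mu_{10}+\frac{\sigma_{10}}{\sigma_{00}}(\mu_{01}-\mu_{00}),\qquad \sigma_{11}=\frac{\sigma_{10}\sigma_{01}}{\sigma_{00}}. \tag{2.1}$$
The estimated effect $\hat\zeta_j$ is the share of treated respondents choosing $j$ after treatment, minus
$$F\Big(\frac{\hat\kappa_{j+1}-\hat\mu_{11}}{\hat\sigma_{11}}\Big)-F\Big(\frac{\hat\kappa_j-\hat\mu_{11}}{\hat\sigma_{11}}\Big).$$
Any ambiguity in $\hat\zeta_j$ therefore comes from the first stage.

### 2.2 The difficulty with four or more categories

Two cutoffs are fixed to set the origin and unit of the latent scale. When $J=3$, each cell has two parameters and two free probabilities, so it is fitted exactly. When $J\ge4$, the remaining cutoffs tie the cells together.

For a log-concave density, $\log\{F(r)-F(l)\}$ is concave in $(l,r)$. The classical argument uses this fact and needs the standardized cutoffs $(\kappa_j-\mu_g)/\sigma_g$ to be linear in the parameters. Here they contain the product of two unknowns, $\kappa_j$ and $1/\sigma_g$. The argument gives concavity in each of two blocks of parameters separately, which does not exclude multiple local maxima.

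## 3 Uniqueness of the Estimate

### 3.1 The setup

I allow any number $G$ of cells. A *table* is an array of real counts $n_{gj}\ge0$, so survey weights are permitted.

**Assumption 1 (Link).** $F$ has a positive continuous density $f$ on $\mathbb R$.

Assumption 1 is maintained throughout. I do not standardize the mean and variance of $U$, since doing so only rescales the parameters. Write
$$z_{gj}=\frac{\kappa_j-\mu_g}{\sigma_g},\qquad p_{gj}=F(z_{g,j+1})-F(z_{gj}),\qquad \ell=\sum_{g,j}n_{gj}\log p_{gj}.$$
I use the coordinates
$$\tau_g=\log\sigma_g,\qquad \omega_j=\log(\kappa_{j+1}-\kappa_j)\quad(1\le j\le J-2).$$
With $\kappa_1$ and $\kappa_2$ fixed, $\omega_1$ is fixed and $\theta=(\mu,\tau,\omega)$ ranges over $\Theta=\mathbb R^{2G+J-3}$. A different choice of the two fixed cutoffs is an affine change of the latent scale and affects no result. A *stationary point* is a solution of $\nabla\ell(\theta)=0$.

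The probabilities determine the parameters through
$$z_{gj}=F^{-1}\Big(\sum_{k<j}p_{gk}\Big),\quad \sigma_g=\frac{\kappa_2-\kappa_1}{z_{g2}-z_{g1}},\quad \mu_g=\kappa_1-\sigma_gz_{g1},\quad \kappa_j=\mu_g+\sigma_gz_{gj}. \tag{3.1}$$
Thus the map $\theta\mapsto p$ and its derivative are both injective.

### 3.2 Global optimality

The standardized width $w_{gj}=z_{g,j+1}-z_{gj}$ of a bounded category satisfies
$$\log w_{gj}=\omega_j-\tau_g .$$
The restriction linking the cells is therefore linear in the log widths. The first result shows that the likelihood is concave in the same coordinates once each cell chooses its best location.

**Proposition 1 (Concavity of the Profile Likelihood).** If $f$ is log-concave, then for every table the function
$$(\tau,\omega)\mapsto\sup_\mu\ell(\mu,\tau,\omega)$$
is concave.

The proof gives a statement that does not involve the counts. Take two configurations of cutoffs, and form a third whose widths are their geometric means. The third can be positioned so that *every* category receives at least the geometric mean of its two probabilities (Lemma 2).

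For the Cauchy density, a second-order version of this statement holds if the scale is adjusted along with the location (Lemma 3). This leads to the following class of links.

**Assumption 2 (Admissible link).** The density $f$ is log-concave, or $f(x)=1/\{\pi(1+x^2)\}$.

Assumption 2 covers the probit, logit, log-log, complementary log-log and cauchit links.

**Proposition 2 (No Spurious Solutions).** Under Assumption 2, for every table, every stationary point $\hat\theta$ is a global maximizer of $\ell$. More precisely, let $\hat p=p(\hat\theta)$ and $m_g=\min_j n_{gj}/\hat p_{gj}$. Then for all $\theta\in\Theta$,
$$\ell(\hat\theta)-\ell(\theta)\ \ge\ \sum_g m_g\sum_j\hat p_{gj}\log\frac{\hat p_{gj}}{p_{gj}(\theta)} . \tag{3.2}$$
If all counts are positive, there is exactly one stationary point.

An analyst who has solved the likelihood equations thus has no need to try other starting values. Inequality (3.2) also bounds the loss from any competing fit in terms of its Kullback–Leibler divergence from the reported one.

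### 3.3 Sparse tables

Subgroup analyses and bootstrap samples often contain empty categories. Define the *response graph* of a table as follows. Its vertices are the cells $g$ and the bounded categories $j=1,\dots,J-2$. It has

- an arrow $g\to j$ if $n_{gj}>0$;
- an arrow $j\to g$ if cell $g$ has responses both strictly below and strictly above $j$.

The graph is strongly connected if every vertex can be reached from every other by following arrows. This holds whenever all counts are positive.

**Proposition 3 (Existence and Uniqueness).** Suppose that $f$ is strictly log-concave or Cauchy. Then $\ell$ has exactly one maximizer if and only if the response graph is strongly connected.

All five links listed above qualify. The criterion resembles those of Ford (1957) for paired comparisons and Fischer (1981) for the Rasch model.

A natural rule of thumb asks for three nonempty categories in each cell. Proposition 3 shows that this rule is neither necessary nor sufficient. Two cells $A$ and $B$ with counts $(1,0,1,0)$ and $(0,1,0,1)$ have a unique estimate, because $A\to2\to B\to1\to A$. Two cells with counts $(1,1,1,0,0)$ and $(0,0,1,1,1)$ do not, because no arrow leaves category 2.

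### 3.4 Inference

Yamauchi's Lemma 4 obtains asymptotic normality under correct specification and regularity conditions. Proposition 2 makes the target of the estimator well defined even when the model is wrong.

**Proposition 4 (Inference without Correct Specification).** Suppose that Assumption 2 holds and $f$ is continuously differentiable. Let $\hat P$ collect the counts of all four cells, divided by the number of units $n$. On positive tables, $\hat\zeta=T(\hat P)$ for a continuously differentiable function $T$. Consequently, if $P$ is positive and $\sqrt n(\hat P-P)\leadsto\mathcal N(0,\Sigma)$, then
$$\sqrt n\{\hat\zeta-T(P)\}\leadsto\mathcal N\big(0,\ T'(P)\,\Sigma\,T'(P)^\top\big).$$

Dependence over time or within clusters enters only through $\Sigma$. Under Yamauchi's identification assumptions, $T(P)$ is the causal effect.

## 4 Limits of the Guarantee

### 4.1 The *t* family

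The *t* family runs from the Cauchy at $\nu=1$ to the normal as $\nu\to\infty$. Proposition 2 holds at both ends, but it fails everywhere in between.

**Proposition 5 (Spurious Maxima under Power Tails).** Suppose that
$$F(-x)\sim Cx^{-\nu}\quad\text{and}\quad1-F(x)\sim Cx^{-\nu}\qquad(x\to\infty),$$
where $C,\nu>0$ and $\nu\ne1$. Let $J=4$ if $\nu>1$, and $J=5$ if $\nu<1$. For every $G\ge2$, there is a table of positive integers for which $\ell$ has a local maximum that is not global.

Together, Propositions 2 and 5 show that *a Student t link is free of spurious local maxima for all tables if and only if $\nu=1$.* Every *t* link with finite variance fails at $J=4$, the smallest possible number of categories.

In the construction, nearly all responses in one cell fall in a single wide category, and the remaining responses support competing locations within it. These tables are very unbalanced, and I make no claim about how often such tables occur.

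### 4.2 Imposing parallel trends before treatment

With two pre-treatment periods, Yamauchi's diagnostic fits four cells without restrictions and then compares their trends. Section 3 covers that fit. One might instead impose (2.1) on the four cells, for example to form a likelihood ratio. Uniqueness can then fail even for the probit.

**Proposition 6 (Nonuniqueness of the Restricted Fit).** For every link, there is a table of positive integers with four cells and $J=3$ for which $\ell$ has at least two global maximizers subject to (2.1).

For log-concave links, the failure is due to the restriction on locations. The scale restriction in (2.1) is linear in $\tau$. The path used to prove Proposition 2 preserves every convex restriction on $(\tau,\omega)$, so local maxima under such restrictions remain global.

## 5 Concluding Remarks

Estimating cutoffs and scales together creates no spurious solutions under any of the five standard ordinal links. Whether a unique estimate exists can be checked from the empty entries of the table before fitting. Since the number of cells is arbitrary, the results also apply to many periods, many groups and discrete covariate strata, provided each cell has a free location.

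Multiple starting values remain advisable when the link is a *t* distribution other than the Cauchy, or when the locations are restricted. I have classified the *t* family but not all links. A full description of the links for which Proposition 2 holds remains open.

# Appendix

## A Proofs of Propositions

### A.1 Lemmas

Let $\mathcal Z$ be the set of vectors $z_1<\dots<z_{J-1}$, with the conventions $z_0=-\infty$ and $z_J=\infty$. For $z\in\mathcal Z$, write $p_j(z)=F(z_{j+1})-F(z_j)$ and $w_j(z)=z_{j+1}-z_j$.

**Lemma 1 (Compactness).** If the response graph is strongly connected, every set $\{\theta:\ell(\theta)\ge-M\}$ is compact. In particular, a maximizer exists.

*Proof.* Every term of $\ell$ is nonpositive. On the given set there is therefore an $\epsilon>0$ such that $p_{gj}\ge\epsilon$ whenever $n_{gj}>0$.

If $g\to j$, uniform continuity of $F$ bounds $w_{gj}$ away from zero, so $\tau_g-\omega_j$ is bounded above. If $j\to g$, then
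$$\epsilon\le F(z_{gj})\le F(z_{g,j+1})\le1-\epsilon .$$
Both standardized cutoffs are then bounded, so $\omega_j-\tau_g$ is bounded above.

Adding these inequalities along paths to and from category 1 bounds $\tau$ and $\omega$, because $\omega_1$ is fixed. Each cell has an incoming arrow, hence a bounded standardized cutoff, and this bounds $\mu_g$. The set is closed by continuity. ∎

The next proof adapts the quantile parametrization used for the Prékopa–Leindler inequality (see Gardner, 2002). Log-concavity in the logarithm of a dilation also appears in the (B) inequality for symmetric convex sets (Cordero-Erausquin, Fradelizi and Maurey, 2004). Here all the intervals of a partition are dilated by different factors, and no symmetry is assumed.

**Lemma 2 (Geometric means of partitions).** Let $f$ be log-concave. Let $x,y\in\mathcal Z$, $0<\lambda<1$ and $\bar x=(1-\lambda)x+\lambda y$. There is a $z\in\mathcal Z$ such that

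(a) $w_j(z)=w_j(x)^{1-\lambda}w_j(y)^\lambda$ for $1\le j\le J-2$;

(b) $p_j(z)\ge p_j(x)^{1-\lambda}p_j(y)^\lambda$ for $0\le j\le J-1$;

(c) $|z_1-\bar x_1|\le\sum_{j=1}^{J-2}\{w_j(\bar x)-w_j(z)\}$.

If $f$ is strictly log-concave, equality in (b) for category $j$ implies $x_j=y_j$ and $x_{j+1}=y_{j+1}$.

*Proof.* Define an increasing bijection $X:(0,J)\to\mathbb R$ by
$$F(X(s))=F(x_j)+(s-j)p_j(x)\qquad(j\le s\le j+1).$$
Then $X(j)=x_j$, and $f(X)X'=p_j(x)$ on $(j,j+1)$. Define $Y$ from $y$ in the same way. Put
$$\bar X=(1-\lambda)X+\lambda Y,\qquad H=(X')^{1-\lambda}(Y')^\lambda\le\bar X'.$$
For a bounded category $j$, Hölder's inequality and the arithmetic-geometric mean inequality give
$$\int_j^{j+1}H\ \le\ w_j(x)^{1-\lambda}w_j(y)^\lambda\ \le\ \int_j^{j+1}\bar X' .$$
On $(j,j+1)$, let $\rho$ be a convex combination of $H$ and $\bar X'$ whose integral equals the middle term. On $(0,1)$ and $(J-1,J)$, let $\rho=\bar X'$.

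Let $u$ be a mode of $f$, let $s_0=\bar X^{-1}(u)$, and set
$$Z(s)=u+\int_{s_0}^s\rho,\qquad z_j=Z(j).$$
Part (a) holds by construction. The difference $|Z-\bar X|$ is at most $\int_0^J(\bar X'-\rho)$, which is the right side of (c). This proves (c) and shows that $Z$ is an increasing bijection onto $\mathbb R$.

Since $0<\rho\le\bar X'$, the point $Z(s)$ lies between $u$ and $\bar X(s)$. Unimodality and log-concavity give
$$f(Z)\ge f(\bar X)\ge f(X)^{1-\lambda}f(Y)^\lambda .$$
Multiplying by $Z'=\rho\ge H$ yields
$$f(Z)Z'\ge p_j(x)^{1-\lambda}p_j(y)^\lambda\quad\text{on }(j,j+1).$$
Integration proves (b). Under strict log-concavity, equality forces $X=Y$ on $(j,j+1)$, and hence equal endpoints. ∎

The next proof uses the familiar fact that $2\arctan U$ is uniform on the circle when $U$ is Cauchy (see McCullagh, 1996). Primes now denote derivatives at one point of a curve in $\mathcal Z$.

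**Lemma 3 (Cauchy link).** Let $f$ be Cauchy. For every $z\in\mathcal Z$ and every velocity $z'$, there are an acceleration $z''$ and a number $\gamma$ such that

(a) $(\log w_j)''=\gamma$ for $1\le j\le J-2$;

(b) $(\log p_j)''\le0$ for $0\le j\le J-1$;

(c) if equality holds in (b) for two categories $j<k$, then $z_i'=0$ at every finite cutoff with $j\le i\le k+1$.

*Proof.* For a bounded category $[l,r]$, condition (a) reads
$$r''-l''=\frac{(r'-l')^2}{r-l}+\gamma(r-l). \tag{A.1}$$
Thus $\gamma$ and the acceleration of one cutoff determine all the accelerations. I will choose them together with an auxiliary number $e$ satisfying $e^2\le\gamma$.

*Step 1: Identities.* At a finite cutoff $x$, put
$$\alpha_x=2\arctan x,\qquad v_x=\alpha_x'=\frac{2x'}{1+x^2},\qquad D_x=\{\log(1+x^2)\}''-\gamma .$$
At $x=\pm\infty$, put $\alpha_x=\pm\pi$, $v_x=0$ and $D_x=\gamma$. In all cases let
$$E_x=D_x-(v_x-e)^2 .$$

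A category $[l,r]$ has probability $\phi/\pi$, where $\phi=(\alpha_r-\alpha_l)/2$. If the category is bounded,
$$\sin^2\phi=\frac{(r-l)^2}{(1+l^2)(1+r^2)},\qquad\cot\phi=\frac{1+lr}{r-l}.$$
If it is a half-line with endpoint $x$, then $\sin^2\phi=1/(1+x^2)$. Under (a), both cases give $(\log\sin^2\phi)''=-(D_l+D_r)$. Expanding the left side and using $\phi'=(v_r-v_l)/2$, we obtain
$$\cot\phi\,\big\{\phi''-(\phi')^2\cot\phi\big\}=-\Big(\frac{v_l+v_r}2-e\Big)^2-\frac{E_l+E_r}2 . \tag{A.2}$$

For finite $x\ne0$, differentiation gives $E_x=2|x|R_x/(1+x^2)$, where
$$R_x=\operatorname{sgn}(x)(x''-\gamma x)-\frac{(x'-e)^2}{|x|}-(\gamma-e^2)\,c(|x|),\qquad c(y)=\frac{1-y^2}{2y}.$$
For consecutive finite cutoffs $0<l<r$, equation (A.1) yields
$$R_r-R_l=\Big\{\frac{(r'-l')^2}{r-l}+\frac{(l'-e)^2}{l}-\frac{(r'-e)^2}{r}\Big\}+(\gamma-e^2)\{c(l)-c(r)\}\ \ge0. \tag{A.3}$$
The first term is nonnegative by Cauchy–Schwarz, and the second because $c$ is decreasing. Equality implies $(l'-e)/l=(r'-e)/r$. The same holds on the negative side, so $R$ is nondecreasing as we move away from zero.

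*Step 2: Choice of acceleration.* One of the following cases applies.

1. *A bounded category $[l,r]$ contains zero and has $lr\ge-1$.* Choose $e$ and $b$ with $x'=e+bx$ at $x=l,r$. Set $\gamma=e^2$, and set $x''=(b^2+\gamma)x$ at both endpoints. Then (A.1) holds for this category, and $R=0$ at each nonzero endpoint. If an endpoint is zero, it has $x'=e$, $x''=0$ and $E=0$. In that event (A.1) also gives $R=0$ at its other neighbor, if that neighbor is finite.

2. *A bounded category has $lr<-1$.* Set $e=(v_l+v_r)/2$, and choose $l''$ and $r''$, as functions of $\gamma$, so that $R_l=R_r=0$. Equation (A.1) becomes
$$(\gamma-e^2)\{c(|l|)+c(r)\}=\frac{(r'-l')^2}{r-l}-\frac{(l'-e)^2}{|l|}-\frac{(r'-e)^2}{r}.$$
The right side is nonpositive by Cauchy–Schwarz. Also $c(|l|)+c(r)<0$, because $|l|r>1$. The equation therefore has a solution $\gamma\ge e^2$.

3. *All finite cutoffs have the same strict sign.* Let $x$ be the one nearest zero. Set $e=v_x/2$ and $\gamma=e^2$, and choose $x''$ so that $R_x=0$.

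Define the remaining accelerations by (A.1). In every case, $R$ vanishes at the nearest nonzero finite cutoff on each side of zero that has one. By (A.3) and $E_{\pm\infty}=\gamma-e^2$, we have $E_x\ge0$ at every cutoff.

*Step 3: Proof of (b).* I claim that $\phi''\le(\phi')^2\cot\phi$ for every category.

If $\phi<\pi/2$, the claim follows from (A.2). If $\phi>\pi/2$, the category is the one containing zero in Case 2 or 3. The right side of (A.2) is then zero, so the claim holds with equality.

If $\phi=\pi/2$, there are two possibilities. For a half-line with endpoint zero, $x''=0$ gives $\phi''=0$. Otherwise the category is the one in Case 1, with $lr=-1$. The claim then follows by continuity, letting $r$ increase to $-1/l$ with $e$ and $b$ fixed.

Since $\cot\phi<1/\phi$ on $(0,\pi)$, the claim implies $(\log\phi)''\le0$.

*Step 4: Proof of (c).* Suppose equality holds in (b) for a category $[l,r]$ with $\phi<\pi/2$. Step 3 forces $\phi'=\phi''=0$. By (A.2), $v_l=v_r=e$ and $E_l=E_r=0$.

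Let $I$ be the smallest closed interval containing this category and zero. There is a single $b$ such that $x'=e+bx$ at all finite cutoffs in $I$. If $l<0<r$, this holds by construction. Otherwise $R$ vanishes at all nonzero finite cutoffs in $I$, and it follows from equality in (A.3).

At both endpoints, including an infinite one, we therefore have
$$0=v_x-e=e\cos\alpha_x+b\sin\alpha_x .$$
The two angles differ by $2\phi\in(0,\pi)$, so $e=b=0$. Hence every finite cutoff in $I$ has zero velocity.

Now take two categories with equality. Since $J\ge3$, at least one has $\phi<\pi/2$. If both do, their two intervals $I$ cover the required cutoffs. Otherwise the second category contains zero, and its endpoint facing the first lies in $I$. If its remaining endpoint is finite, Step 2 expresses $e$ as a combination of its two endpoint velocities with positive coefficients. Since $e=0$, the remaining velocity also vanishes. ∎

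**Lemma 4 (Unique stationary point for the Cauchy link).** If $f$ is Cauchy and the response graph is strongly connected, then $\ell$ has exactly one stationary point, and it is the global maximizer.

*Proof.* Fix a stationary point and a direction $\theta'$. Apply Lemma 3 in each cell, obtaining $z_g''$ and $\gamma_g$. These accelerations are realized by a single curve in $\Theta$ with velocity $\theta'$: take $\omega''=0$ and $\tau_g''=-\gamma_g$, and choose $\mu_g''$ to give the required $z_{g1}''$. Because the gradient vanishes,
$$\theta'^{\top}\nabla^2\ell\,\theta'=\sum_{g,j}n_{gj}(\log p_{gj})''\le0 .$$

Suppose equality holds. Each cell has an incoming arrow, and so has at least two nonempty categories. Apply Lemma 3(c) to its lowest and highest nonempty categories. It gives $\omega_j'=\tau_g'$ along every arrow. Connectivity and $\omega_1'=0$ imply $\omega'=0$ and $\tau'=0$. Each cell has a standardized cutoff with zero velocity, so $\mu'=0$ as well. The Hessian is therefore negative definite at every stationary point.

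The rest is the principle of Mäkeläinen, Schmidt and Styan (1981), which can be proved as follows. By Lemma 1, each trajectory of the gradient flow of $\ell$ stays in a compact set, and so accumulates at a stationary point. That point is attracting, so the trajectory converges to it. The basins of the stationary points are thus disjoint nonempty open sets covering the connected space $\Theta$. There is only one basin, and its stationary point is the maximizer given by Lemma 1. ∎

### A.2 Proofs

**Proof of Proposition 1.** Take $\theta^0,\theta^1\in\Theta$ and $0<\lambda<1$. Set
$$(\tau^\lambda,\omega^\lambda)=(1-\lambda)(\tau^0,\omega^0)+\lambda(\tau^1,\omega^1).$$
In each cell, apply Lemma 2 to $z_g^0$ and $z_g^1$ to obtain $z_g^\lambda$, and put $\mu_g^\lambda=\kappa_1-\exp(\tau_g^\lambda)z^\lambda_{g1}$. By Lemma 2(a), the standardized cutoffs of $\theta^\lambda$ are exactly $z_g^\lambda$. By Lemma 2(b),
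$$\ell(\theta^\lambda)\ge(1-\lambda)\ell(\theta^0)+\lambda\ell(\theta^1). \tag{A.4}$$
Taking suprema over $\mu^0$ and $\mu^1$ proves the result. ∎

**Proof of Proposition 2.** First let $f$ be log-concave, let $\theta^0$ be stationary, and let $\theta^1$ be arbitrary. Lemma 2(a) and (c) give $\theta^\lambda-\theta^0=O(\lambda)$ as $\lambda\to0$. Stationarity then gives $\ell(\theta^\lambda)-\ell(\theta^0)=o(\lambda)$. By (A.4), $\ell(\theta^1)\le\ell(\theta^0)$.

For any link, $\sum_j\hat p_{gj}\nabla\log p_{gj}(\hat\theta)=0$. Hence a stationary point remains stationary when a multiple of $\hat p_g$ is added to row $g$ of the table.

Now let $f$ be Cauchy and let $\hat\theta$ be stationary. For each $\epsilon>0$, it is stationary for the positive table $n_{gj}+\epsilon\hat p_{gj}$. By Lemma 4, it maximizes the likelihood of that table. Letting $\epsilon\to0$ shows that it maximizes $\ell$.

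In both cases, $\hat\theta$ is also stationary for the nonnegative table $n_{gj}-m_g\hat p_{gj}$, so it maximizes that likelihood too. Rearranging this statement gives (3.2).

If all counts are positive, a stationary point exists by Lemma 1. All the $m_g$ are then positive, so (3.2) forces any other maximizer to have the same probabilities. By (3.1), it is the same point. ∎

**Proof of Proposition 3.** *Sufficiency.* The Cauchy case is Lemma 4. Let $f$ be strictly log-concave. A maximizer exists by Lemma 1.

If $\theta^0$ and $\theta^1$ are maximizers, then so is $\theta^{1/2}$, by (A.4). Equality must hold in Lemma 2(b) whenever $n_{gj}>0$. Thus any two maximizers have the same standardized endpoints for every nonempty category. In particular, $w_{gj}^0=w_{gj}^1$ if $g\to j$.

If $j\to g$, choose nonempty categories $a<j<b$ in cell $g$. The sum
$$\sum_{a<k<b}w_{gk}=z_{gb}-z_{g,a+1}$$
is the same at $\theta^0$, $\theta^1$ and $\theta^{1/2}$. The widths at $\theta^{1/2}$ are geometric means of the other two. Equality in the arithmetic-geometric mean inequality therefore gives $w_{gj}^0=w_{gj}^1$.

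So $\omega_j-\tau_g$ agrees at the two maximizers along every arrow. Since the graph is connected and $\omega_1$ is fixed, $\tau$ and $\omega$ agree. A shared finite standardized cutoff in each cell then shows that $\mu$ agrees.

*Necessity.* If the graph is not strongly connected, some nonempty proper set $S$ of vertices has no arrow leaving it. Suppose $\theta$ is a maximizer. Add $\log2$ to the coordinates of $(\tau,\omega)$ indexed by $S$. Then add a common constant to all these coordinates, inside and outside $S$, to restore $\omega_1$. The resulting vector differs from the original. I choose new locations so that no nonempty category loses probability.

If $g\in S$, the widths of the categories $j\notin S$ are halved, and these categories are empty in cell $g$. Move the standardized cutoffs by the continuous map that fixes the mode, has slope $1/2$ on these categories, and has slope 1 elsewhere. Each nonempty category is translated, and each of its points moves weakly toward the mode without crossing it. Its probability does not decrease, because $f$ is unimodal.

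If $g\notin S$, the widths of the categories $j\in S$ are doubled. None of these lies strictly between two nonempty categories of cell $g$. We can therefore keep fixed all cutoffs between the lowest and highest nonempty categories. If only one category is nonempty, keep one of its finite endpoints fixed. Every nonempty category then stays the same or expands.

This produces a second maximizer. Hence there is either no maximizer or more than one. ∎

**Proof of Proposition 4.** For a positive table, a second-order expansion of (3.2) at $\hat\theta$ gives
$$-\nabla^2\ell(\hat\theta)\ \succeq\ \sum_gm_g\sum_j\frac{\nabla p_{gj}\nabla p_{gj}^\top}{\hat p_{gj}}\ \succ\ 0 .$$
The last inequality holds because the derivative of $\theta\mapsto p$ is injective. The implicit function theorem gives a continuously differentiable branch of stationary points near each positive table. By Proposition 2, this branch is the estimator. Rescaling all the counts leaves the estimator unchanged, and the second stage is continuously differentiable. The delta method completes the proof. ∎

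**Proof of Proposition 5.** Say that a continuous function $\psi$ has a *trap* if there are a compact set $K$ and a point $\xi$ with
$$\max_{\partial K}\psi<\max_K\psi<\psi(\xi).$$
A trap gives a local maximum that is not global. It persists under perturbations that are uniformly small on $K\cup\{\xi\}$.

*Step 1: One cell with known cutoffs.* Let $\iota=J-4$. If $\iota=0$, take cutoffs $(-s,0,1)$ and counts $(0,a,M,b)$. If $\iota=1$, take cutoffs $(-s,0,1,1+s)$ and counts $(0,a,M,b,0)$. For $0<\mu<1$, put $B=\mu^{-\nu}+(1-\mu)^{-\nu}$ and use the coordinates
$$y=\frac\mu{1-\mu},\qquad\beta=CM\sigma^\nu B .$$
By the tail condition, as $M\to\infty$ the function $\ell+(a+b)\log M$ converges locally uniformly in $(y,\beta)\in(0,\infty)^2$ to
$$(a+b)\log\frac\beta B-\beta+a\log\{\mu^{-\nu}-(\mu+s)^{-\nu}\}+b\log\{(1-\mu)^{-\nu}-\iota(1-\mu+s)^{-\nu}\}.$$
Subtract $(a+\iota b)\log(\nu s)$ and let $s\to0$. The locally uniform limit is
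$$(a+b)\log\beta-\beta+h(y), \tag{A.5}$$
where
$$h(y)=(\nu b-a)\log y+(a+\iota b)\log(1+y)-(a+b)\log(1+y^\nu).$$
Its derivative satisfies
$$yh'(y)=\nu b-a+(a+\iota b)\frac y{1+y}-\nu(a+b)\frac{y^\nu}{1+y^\nu}.$$

Suppose $\nu>1$, so that $\iota=0$. When $a/b=\nu$, we have $h'(y_0)>0$ for some small $y_0$. This remains true for positive integers $a,b$ with $a/b$ slightly above $\nu$. As $y\to\infty$, $yh'(y)\to-\nu a<0$. So $h$ has an interior maximum on some interval $[y_0,y_1]$, exceeding both endpoint values. Also $h(y)\to\infty$ as $y\to0$. Thus $h$ has a trap.

Suppose $\nu<1$, so that $\iota=1$. When $a/b=\nu$, we have $h'(y_1)<0$ for some small $y_1$. This remains true for positive integers with $a/b$ slightly below $\nu$, and then $h'>0$ near zero. As $y\to\infty$, $yh'(y)\to b-\nu a>0$, so $h(y)\to\infty$. Again $h$ has a trap.

Taking the product with an interval around $\beta=a+b$ gives a trap for (A.5). Fix a small $s$, and then a large integer $M$. The one-cell likelihood then has a trap in $(\mu,\sigma)$.

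Multiply its counts by a large integer and add one to each. After rescaling the likelihood, this is a small perturbation. Also perturb the cutoffs slightly so that every $F(\kappa_j)$ is rational. The trap $(K,\xi)$ persists, and all counts are now positive integers.

*Step 2: Unknown cutoffs.* Use the first two of these cutoffs as the normalization. Give each of the other $G-1$ cells the counts $N\{F(\kappa_{j+1})-F(\kappa_j)\}$, where $N$ is a large multiple of the common denominator. Let $\eta$ collect the free cutoffs and the parameters of these other cells. Then
$$\ell=\ell_1(\mu,\sigma,\eta)+N\ell_0(\eta).$$
By Gibbs' inequality and (3.1), $\ell_0$ has a unique maximizer $\eta^*$. It consists of the chosen cutoffs, zero locations and unit scales.

Take a closed ball $V$ around $\eta^*$ so small that
$$\max_{\partial K\times V}\ell_1<\max_K\ell_1(\cdot,\eta^*),\qquad\max_{K\times V}\ell_1<\ell_1(\xi,\eta^*).$$
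On $\partial V$, the function $\ell_0$ falls short of $\ell_0(\eta^*)$ by a fixed positive amount. For large $N$, the set $K\times V$ and the point $(\xi,\eta^*)$ therefore form a trap for $\ell$. ∎

**Proof of Proposition 6.** Restriction (2.1) says that one increasing affine map $A$ satisfies $A(z_{d0,j})=z_{d1,j}$ for both groups $d$ and for $j=1,2$. Give cells $00$ and $11$ the counts $(M,1,1)$. Give cells $01$ and $10$ the counts $(1,1,M)$. The restricted set is closed, so a restricted maximizer exists by Lemma 1.

The relabeling $(d,t)\mapsto(1-d,1-t)$ preserves the table. It also preserves the restriction, replacing $A$ by $A^{-1}$. A unique maximizer would therefore have $z_{00}=z_{11}$ and $z_{01}=z_{10}$. The map $A$ would then exchange $z_{00,j}$ and $z_{10,j}$. Since $A$ is increasing, these must be equal. All four cells would share the same probabilities $(p_0,p_1,p_2)$, giving
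$$\ell\le2M\log(p_0p_2)\le-4M\log2 .$$

Now take $z_{00}=(L,L+1)$, $z_{10}=(-L-1,-L)$ and $A(x)=F^{-1}(1/2)+\epsilon x$. At this feasible point,
$$\lim_{M\to\infty}\frac\ell M=\log F(L)+\log\{1-F(-L)\}+\log\{1-F(A(L+1))\}+\log F(A(-L-1)).$$
Choosing $L$ large and then $\epsilon>0$ small brings this limit arbitrarily close to $-2\log2$. For large $M$, this contradicts the previous bound, so the maximizer is not unique. ∎
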